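# On Authentication against a Myopic Adversary: A Short Proof of the Bakshi–Kosut Positivity Theorem and a Counterexample to the Capacity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study keyless authentication with stochastic encoders over a finite-alphabet arbitrarily varying channel whose adversary has a non-causal noisy view of the codeword. Bakshi and Kosut stated two theorems for this model: a dichotomy, by which the capacity is either zero or the no-adversary capacity, and a positivity theorem for channels that are not distribution overwritable. We give a short, self-contained proof of the positivity theorem in full generality, with an explicit rate and exponentially small error. It uses only the inequalities of Jensen, Markov and Hoeffding. The original proof relies on the dichotomy, which we show to be false: a channel with four inputs has authentication capacity 1 and no-adversary capacity 2. We also prove that authentication codes and authentication tags have positive capacity on the same channels. We do not decide whether these two capacities are always equal.

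## I. Introduction

Suppose that a message must cross a channel that may be under attack, and that the two ends share no key. If nobody interferes, the receiver has to recover the message. Under attack, the receiver may discard the transmission, but should almost never accept a wrong message.

In a *myopic arbitrarily varying channel* (myopic AVC), the adversary first sees the entire codeword through a memoryless channel $U_{Z|X}$. It then picks the states of the main channel $W_{Y|X,S}$. A distinguished state $\emptyset$ stands for the absence of an attack. We write $C_{\rm stoch,auth}$ for the capacity when the encoder has private randomness, and $C_\emptyset$ for the Shannon capacity of $W(\cdot|\cdot,\emptyset)$. All alphabets are finite.

### A. Related work

Kosut and Kliewer [2] determined the authentication capacity against an oblivious adversary. Beemer et al. [3], [4] studied myopic adversaries and showed that private randomness can be necessary for a positive rate. Bakshi and Kosut [1] introduced $U$-distribution overwritability and stated the two theorems considered here. Both reappear in the extended manuscript [5, Theorems IV.4 and VI.4], which also treats multi-letter versions of the condition.

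For a different adversary, who sees only past channel outputs, Bakshi et al. [6] obtain a positive rate directly from the set system of [1], using martingale concentration and a union bound. Random signals that an adversary cannot cancel also underlie integrity codes [7] and keyless authentication over Gaussian channels [8].

### B. Our contribution

The model is specified in Section II. Numbered statements of [1] refer to its arXiv version.

*1) Overwritability condition.* Informally, $W$ is $U$-distribution overwritable if an adversary who knows the law of its own observation can make the output look like an undisturbed transmission of any chosen symbol (Definition 5). Our main contribution is a new proof of the following result.

**Theorem 1** ([1, Theorem 2]). *If $W$ is not $U$-distribution overwritable, then $C_{\rm stoch,auth}>0$.*

The argument in [1] first builds an *authentication tag*, which verifies a candidate message that the receiver already holds. It needs a system of overlapping sets, a large-deviation estimate by the method of types, a net of input distributions and a layer of repetition. The tag is then turned into a code by the dichotomy theorem.

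We keep three ideas from [1]: sending a fixed symbol on a message-dependent set with random filler elsewhere, testing empirical distributions, and choosing the filler distribution privately. The simplification comes from exchanging two layers. In [1], one private choice governs a whole copy of the set system. Here it governs one block of *constant* length, and the set system is built on the blocks. Within a block we then need only an expectation, which Jensen's inequality bounds. Across blocks, one conditioning step handles every non-causal attack. No tags, type counting, nets or channel coding theorem are needed.

Our outer code is a Gilbert–Varshamov code with the Manchester encoding used in [7]. Decoding to the only candidate that passes a test, with a union bound over candidates, is as in [6].

*2) Connection to authentication tags.* Let $C_{\rm tag}$ be the tag capacity. Theorem 1 of [1] asserts that $C_{\rm tag}=C_{\rm stoch,auth}$, and that both equal $C_\emptyset$ when positive. We prove the following part of that statement.

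**Theorem 2.** *Every myopic AVC satisfies $C_{\rm stoch,auth}\le C_{\rm tag}\le C_\emptyset$. Moreover, $C_{\rm tag}>0$ if and only if $C_{\rm stoch,auth}>0$.*

The full statement is false.

**Theorem 3.** *There is a myopic AVC that is not $U$-distribution overwritable and has $C_{\rm stoch,auth}=C_{\rm tag}=1$ and $C_\emptyset=2$.*

The example adapts a known obstruction from cryptography. Without interaction or a key, an insecure channel does not help a public authenticated channel to authenticate longer messages against an unbounded adversary. This is due to Wang and Safavi-Naini [9], and Mashatan and Stinson [10] gave a counting proof.

We neither prove nor refute the remaining assertion, that $C_{\rm tag}=C_{\rm stoch,auth}$ for every channel. Its proof in [1] passes through the false dichotomy.

## II. Model and Notation

*Notation.* We write $[N]=\{1,\dots,N\}$. The empirical distribution of a sequence $\mathbf y$ is $\hat P_{\mathbf y}$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are binary. Hoeffding's inequality [11] states that a sum of $L$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ or more with probability at most $e^{-2t^2/L}$. The same bound holds for the lower tail.

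*a) Channel and adversarial strategies.* A myopic AVC is a pair of memoryless channels $W(y|x,s)$ and $U(z|x)$ on finite alphabets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal S$, with $\emptyset\in\mathcal S$. A *strategy* of length $n$ is any conditional distribution $Q_{S^n|Z^n}$. If the input has law $\pi$, then $(X^n,Z^n,S^n,Y^n)$ has law

$$
\pi(x^n)\,U^n(z^n|x^n)\,Q_{S^n|Z^n}(s^n|z^n)\,W^n(y^n|x^n,s^n). \tag{1}
$$

"No adversary" refers to the particular strategy $S^n=\emptyset^n$.

*b) Codes and error probabilities.*

**Definition 1** (Authentication code). An $(N,n)$-authentication code has an encoder $P_{X^n|M}$ with message set $[N]$ and a decoder $\Phi:\mathcal Y^n\to[N]\cup\{\mathsf{REJECT}\}$. It has error probability $\epsilon$ if, for every transmitted message $m$:

- **A.** with no adversary, $\Pr(\Phi(Y^n)\ne m)\le\epsilon$;
- **B.** under every strategy, $\Pr(\Phi(Y^n)\notin\{m,\mathsf{REJECT}\})\le\epsilon$.

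In particular, the strategy may depend on the code and on $m$.

**Definition 2** (Authentication tag). An $(N,n)$-authentication tag has an encoder $P_{X^n|M}$ and tests $\phi_m:\mathcal Y^n\to\{\mathsf{ACCEPT},\mathsf{REJECT}\}$ for $m\in[N]$. It has error probabilities $(\lambda_1,\lambda_2)$ if, for every transmitted message $m$:

- **A.** with no adversary, $\phi_m$ rejects with probability at most $\lambda_1$;
- **B.** for every $\hat m\ne m$ and every strategy, $\phi_{\hat m}$ accepts with probability at most $\lambda_2$.

*c) Capacity.*

**Definition 3.** $C_{\rm stoch,auth}$ is the supremum of the rates $R$ such that, for each $\epsilon>0$, there are $(N_n,n)$-authentication codes with error probability $\epsilon$ and $\liminf_n\frac1n\log N_n\ge R$. The capacity $C_{\rm tag}$ is defined likewise for tags, with arbitrary $\lambda_1,\lambda_2\in(0,1)$ and with $\frac1n\log\log N_n$ as the rate. Either capacity is $0$ if no positive rate qualifies.

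## III. From Block Tests to Authentication Codes

We first show that a positive rate follows from one inequality about expectations at one blocklength.

**Definition 4** (Block test). Let $b\ge1$ be an integer and let $0<\delta\le1$. A $(b,\delta)$-block test consists of two laws on $\mathcal X^b$, called *pilot* and *noise*, and a function $T:\mathcal Y^b\to[0,1]$ such that

$$
\mathbf E\,T(Y^b)\le\delta/32\quad\text{for a pilot input and no adversary,} \tag{2}
$$

$$
\mathbf E\,T(Y^b)\ge\delta\quad\text{for a noise input and every strategy.} \tag{3}
$$

**Lemma 1.** *Suppose that a $(b,\delta)$-block test exists. Then for every $L\ge1$ there is a $(\lceil e^{\delta L/32}\rceil,2bL)$-authentication code with error probability $2e^{-\delta^2L/512}$. Consequently, $C_{\rm stoch,auth}\ge(\delta\log e)/(64b)$.*

*Proof.* Put $N=\lceil e^{\delta L/32}\rceil$ and $n=2bL$.

*The code.* By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of $\{0,1\}^L$. We can therefore greedily choose words $c_1,\dots,c_N\in\{0,1\}^L$ at pairwise distance at least $L/4$.

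Split the $n$ channel uses into $2L$ blocks of length $b$, indexed by $j\in[L]\times\{0,1\}$. Write $\mathbf X_j,\mathbf Z_j,\mathbf S_j,\mathbf Y_j$ for the variables in block $j$. The sets $\mathcal B_m=\{(l,c_m(l)):l\in[L]\}$ satisfy

$$
|\mathcal B_m|=L,\qquad |\mathcal B_{\hat m}\setminus\mathcal B_m|\ge L/4\quad\text{for }\hat m\ne m.
$$

To send $m$, draw the blocks independently, from the pilot law inside $\mathcal B_m$ and from the noise law outside it. Say that a candidate $\hat m$ *passes* if

$$
\Sigma_{\hat m}:=\sum_{j\in\mathcal B_{\hat m}}T(\mathbf Y_j)\le\delta L/16 .
$$

If exactly one candidate passes, the decoder outputs it. Otherwise it outputs $\mathsf{REJECT}$.

*Adversary present.* Consider a single noise block $\mathbf X$ with observation $\mathbf Z$. For each $\mathbf z$ of positive probability, let

$$
g(\mathbf z)=\max_{\mathbf s\in\mathcal S^b}\ \sum_{\mathbf x,\mathbf y}\Pr(\mathbf X=\mathbf x\mid\mathbf Z=\mathbf z)\,W^b(\mathbf y|\mathbf x,\mathbf s)\,e^{-T(\mathbf y)} .
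$$

Choosing a maximizer for each $\mathbf z$ is a strategy of length $b$, and under it $\mathbf E\,e^{-T}=\mathbf E\,g(\mathbf Z)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, condition (3) gives

$$
\mathbf E\,g(\mathbf Z)\le1-\delta/2\le e^{-\delta/2}. \tag{4}
$$

Now fix the message $m$, any strategy of length $n$, and a candidate $\hat m\ne m$. When we condition (1) on $(Z^n,S^n)=(z^n,s^n)$, the factor $Q_{S^n|Z^n}(s^n|z^n)$ cancels. The conditional law of $(X^n,Y^n)$ is thus the product

$$
\prod_j\Pr(\mathbf X_j=\mathbf x_j\mid\mathbf Z_j=\mathbf z_j)\,W^b(\mathbf y_j|\mathbf x_j,\mathbf s_j).
$$

Every block in $\mathcal J=\mathcal B_{\hat m}\setminus\mathcal B_m$ is a noise block, and $T\ge0$. Hence

$$
\mathbf E\big[e^{-\Sigma_{\hat m}}\,\big|\,Z^n,S^n\big]\le\prod_{j\in\mathcal J}g(\mathbf Z_j).
$$

The $\mathbf Z_j$ are independent and $|\mathcal J|\ge L/4$, so (4) yields $\mathbf E\,e^{-\Sigma_{\hat m}}\le e^{-\delta L/8}$. By Markov's inequality, $\hat m$ passes with probability at most $e^{\delta L/16}e^{-\delta L/8}=e^{-\delta L/16}$. Therefore

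$$
\Pr(\text{some }\hat m\ne m\text{ passes})\le(N-1)\,e^{-\delta L/16}\le e^{-\delta L/32}. \tag{5}
$$

This proves condition B of Definition 1.

*No adversary.* Bound (5) covers this strategy too. In addition, $\Sigma_m$ is now a sum of $L$ independent $[0,1]$-valued variables, and its mean is at most $\delta L/32$ by (2). By Hoeffding's inequality, $m$ fails to pass with probability at most $e^{-\delta^2L/512}$. Adding (5) proves condition A.

For a general blocklength $n$, take $L=\lfloor n/(2b)\rfloor$ and pad with a fixed symbol that the decoder ignores. Observing the padding gives the adversary only independent randomness. The rate tends to $(\delta\log e)/(64b)$ and the error tends to zero. ∎

## IV. Overwritability and Block Tests

For an input distribution $P$ and a single-letter strategy $Q=Q_{S|Z}$, denote the output distribution by

$$
F(P,Q)(y)=\sum_{x,z,s}P(x)\,U(z|x)\,Q(s|z)\,W(y|x,s).
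$$

This expression is linear in each of $P$ and $Q$. Two input distributions are *myopically indistinguishable* if they induce the same law on $Z$. This is an equivalence relation.

**Definition 5** ([1]). $W$ is *$U$-distribution overwritable* if, for each equivalence class $\mathscr P$ and each $x'\in\mathcal X$, some $Q$ satisfies $F(P,Q)=W(\cdot|x',\emptyset)$ for all $P\in\mathscr P$.

*Proof of Theorem 1.* By Lemma 1, it suffices to construct a block test.

Take $\mathscr P$ and $x'$ for which Definition 5 fails. Put $w=W(\cdot|x',\emptyset)$, and let $P_Z$ be the law of $Z$ common to the class. Choose $P_1,\dots,P_K\in\mathscr P$ forming a basis of the linear span of $\mathscr P$, and set

$$
\delta=\min_Q\ \frac1{2K}\sum_{k=1}^K\|F(P_k,Q)-w\|^2 . \tag{6}
$$

The minimum is attained by compactness. Every $P\in\mathscr P$ is a linear combination of the $P_k$, and the coefficients sum to one because all these vectors have total mass one. So if $F(P_k,Q)=w$ for all $k$, then $F(P,Q)=w$ throughout $\mathscr P$, contrary to our choice. Thus $\delta>0$.

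Define

$$
b=\lceil16/\delta\rceil,\qquad T(\mathbf y)=\tfrac12\|\hat P_{\mathbf y}-w\|^2 .
$$

Probability vectors are at squared distance at most $2$, so $\delta\le1$ and $0\le T\le1$.

*Pilot.* Send $x'$ in all $b$ positions. With no adversary the outputs are i.i.d. with law $w$, so

$$
\mathbf E\,T(Y^b)=\frac1{2b}\sum_y w(y)(1-w(y))\le\frac1{2b}\le\frac\delta{32}.
$$

This is (2).

*Noise.* Privately draw one index $\kappa$ uniformly from $[K]$, and send $b$ i.i.d. symbols with law $P_\kappa$. Given any strategy $Q_{S^b|Z^b}$, define single-letter strategies

$$
Q_i(s|z)=\sum_{\substack{z^b,\,s^b:\\ z_i=z,\ s_i=s}}Q_{S^b|Z^b}(s^b|z^b)\prod_{t\ne i}P_Z(z_t),
\qquad \bar Q=\frac1b\sum_{i=1}^bQ_i .
$$

Condition on $\kappa=k$, and sum (1) over $y_t$ and then over $x_t$ for every $t\ne i$. Each such position leaves the factor $P_Z(z_t)$, whatever the value of $k$. Hence $Y_i$ has conditional law $F(P_k,Q_i)$. Averaging over $i$ gives

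$$
\mathbf E\big[\hat P_{Y^b}\,\big|\,\kappa=k\big]=F(P_k,\bar Q),
$$

with the *same* $\bar Q$ for every $k$. By Jensen's inequality and (6),

$$
\mathbf E\,T(Y^b)\ge\frac1{2K}\sum_{k=1}^K\|F(P_k,\bar Q)-w\|^2\ge\delta .
$$

This is (3). ∎

*Remark 1.* Since $b\le17/\delta$, the proof gives $C_{\rm stoch,auth}\ge\delta^2/800$, where $\delta$ is the single-letter quantity (6). This rate is achieved with error exponentially small in the blocklength.

## V. Authentication Code and Authentication Tag Capacities

This section is not needed for Theorem 1. The two inequalities in Theorem 2 are proved as in [1], from the following published result. An *identification code* is a tag for a channel whose only state is $\emptyset$. For a discrete memoryless channel of capacity $C$, and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, the largest size $N_n$ of such a code satisfies $\limsup_n\frac1n\log\log N_n\le C$. If $C>0$, the limit exists and equals $C$ [12], [13].

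*Proof of Theorem 2.* Every tag is an identification code for $W(\cdot|\cdot,\emptyset)$. Hence $C_{\rm tag}\le C_\emptyset$.

Next let $0<R<C_{\rm stoch,auth}$ and $0<\epsilon<1/2$. For large $n$, take an authentication code with error probability $\epsilon$ and message set $\{0,1\}^t$, where $t=\lfloor nR\rfloor$. Take also a length-$t$ identification code for the noiseless binary channel, with errors $(\epsilon,\epsilon)$ and $2^{2^{t(1-o(1))}}$ messages.

To tag $m$, draw its identification word $V$ and send $V$ with the authentication code. Accept $\hat m$ if $\Phi(Y^n)$ is a word that the identification test for $\hat m$ accepts. With no adversary, $m$ is rejected with probability at most $2\epsilon$. Under any strategy, a wrong $\hat m$ is accepted only if its test accepts $V$ or $\Phi(Y^n)\notin\{V,\mathsf{REJECT}\}$. This also has probability at most $2\epsilon$. Thus $C_{\rm tag}\ge C_{\rm stoch,auth}$.

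Finally, suppose that $C_{\rm tag}>0$. For some $b$ there is a $(2,b)$-authentication tag with error probabilities $(1/64,1/2)$. Use the encoding of message 1 as pilot and that of message 2 as noise. Let $T$ be the indicator that $\phi_1$ rejects. This is a $(b,1/2)$-block test, so Lemma 1 gives $C_{\rm stoch,auth}>0$. ∎

## VI. Examples

**Example 1** (Why the private index is held fixed over a block). Let $Z$ be constant, $\mathcal X=\mathcal Y=\{0,1\}$, $\mathcal S=\{-1,0,1\}$ and $\emptyset=0$, with $W(1|x,s)=(1+x+s)/3$. Any one input distribution can be overwritten to $x'$ by choosing $\mathbf E S=x'-\mathbf E X$. So i.i.d. noise blocks cannot give a block test. Now take $x'=0$ and let $P_1,P_2$ be the two point masses. A noise block is all zeros or all ones according to a fair coin, and

$$
\delta=\min_{|\sigma|\le1}\frac{\sigma^2+(1+\sigma)^2}{18}=\frac1{36}.
$$

The distinction between overwriting one distribution and overwriting a whole class is also the subject of [1, Example 2].

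**Example 2** (A protected public bit and an unprotected hidden bit). Let $\mathcal X=\mathcal Y=\{0,1\}^2$, $\mathcal Z=\{0,1\}$ and $\mathcal S=\{\emptyset,0,1\}$. On input $(a,v)$ and state $s$, put

$$
Z=a,\qquad Y=\begin{cases}(a,v),&s=\emptyset,\\ (a,s),&s\in\{0,1\}.\end{cases}
$$

The adversary sees the first bit but cannot change it. It can replace the second bit but does not see it.

*Proof of Theorem 3.* We use Example 2, and write $A^n$ for the sequence of first input bits. The no-adversary channel is noiseless, so $C_\emptyset=2$. An input with $a=0$ cannot be made to look like $x'=(1,0)$, so the channel is not $U$-distribution overwritable. Sending the message in $A^n$ and ignoring the second bits gives zero error. With Theorem 2, this shows $1\le C_{\rm stoch,auth}\le C_{\rm tag}$.

*Converse for codes.* Consider an $(N,n)$-authentication code with error probability $\epsilon<1/3$, and let $M$ be uniform on $[N]$. Define

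$$
\mathcal D(a^n)=\{\Phi(a^n,v^n):v^n\in\{0,1\}^n\}\setminus\{\mathsf{REJECT}\}.
$$

The law of $(M,A^n)$ does not depend on the strategy. Condition A gives $\Pr(M\notin\mathcal D(A^n))\le\epsilon$.

Whenever $\mathcal D(A^n)$ is nonempty, let the adversary pick a uniform element of it and set the second bits so that the decoder outputs that element. If $|\mathcal D(A^n)|\ge2$, the output is a wrong message with probability at least $1/2$. Condition B therefore gives $\Pr(|\mathcal D(A^n)|\ge2)\le2\epsilon$.

At most $2^n$ messages can be the sole element of some $\mathcal D(a^n)$. Consequently,

$$
1-3\epsilon\le\Pr\big(\mathcal D(A^n)=\{M\}\big)\le2^n/N,
$$

and $C_{\rm stoch,auth}\le1$.

*Converse for tags.* Consider an $(N,n)$-authentication tag with $\lambda_1+\lambda_2<1$. Let $\mathcal A_m$ be the set of $a^n$ such that $\phi_m$ accepts $(a^n,v^n)$ for some $v^n$. When $m$ is sent, $\Pr(A^n\in\mathcal A_m)\ge1-\lambda_1$. For $\hat m\ne m$, the adversary can make $\phi_{\hat m}$ accept whenever $A^n\in\mathcal A_{\hat m}$, so $\Pr(A^n\in\mathcal A_{\hat m})\le\lambda_2$. The sets $\mathcal A_m$ are therefore distinct. Hence $N\le2^{2^n}$ and $C_{\rm tag}\le1$. ∎

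*Remark 2.* The attack on codes does not use the message, and the converse uses only errors averaged over $M$. It therefore holds for average as well as maximal error. Theorem 3 contradicts [1, Theorem 1 and Lemma 2] and the dichotomy in [5, Theorem IV.4]. It does not bear on the oblivious model of [2] or the causal model of [6].

*Remark 3.* The scheme of [1] sends the message with an ordinary channel code and appends a short tag. The proof of [1, Lemma 3] treats two events as independent: that the first phase decodes to $\hat m$, and that the tag is accepted for $\hat m$. A non-causal adversary can correlate them. It inspects the tag, finds a wrong message for which that tag would be accepted, and steers the first phase to that message. Definition 2 protects only against a candidate fixed in advance, whereas (5) excludes all wrong candidates at once.
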